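# Conditional Inapproximability of Coflow Scheduling with Relaying in $K$-Core Optical Circuit Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coflows on $K$ parallel optical circuit switching (OCS) cores can be scheduled within a factor that depends only on $K$, provided that every flow uses direct circuits. Deployed multi-core fabrics also relay traffic through intermediate ports. This paper shows that relaying changes the approximability of the problem, already for one coflow on identical cores with $N$ ports.

With at most one transit port, and with $K$ part of the input, the completion time cannot be approximated within $N^{1/(\log\log N)^c}$, for some constant $c$, under the randomized Exponential Time Hypothesis. With unrestricted relaying, no constant ratio is possible for any fixed $K\ge2$, under a one-sided form of the hardness conjecture for sparse random graph alignment. Under the same assumption, the best ratio for choosing a single configuration of minimum congestion is $\Theta(\log N)$ for every fixed $K\ge2$, and a topology that ignores the demand attains it. The same threshold holds for bounded-degree demand-aware network design. For one sufficiently large constant $K$, the congestion result needs only the usual two-sided conjecture.

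## I. Introduction

A coflow is a set of flows that is useful only once all of them have arrived. In an OCS network, a scheduler must decide which circuits to establish, and it pays a delay $\delta$ for each. Wang, Shen, Tian, and Tao [1] showed that the total weighted coflow completion time (CCT) on $K$ heterogeneous OCS cores can be approximated within $32K+2$. The ratio is independent of the number of ports and of the workload.

Their model sends every flow over direct circuits. The Jupiter fabric [2], one of the motivations for that model, also forwards traffic through a transit block. Parallel cores make this natural, because their circuits together form a network through which data can be forwarded without buffering. One circuit can then serve many port pairs, which saves reconfigurations.

This paper asks whether a guarantee like that of [1] survives when the optimal schedule may relay. The contributions are as follows. Every lower bound holds for one coflow on identical cores.

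- **One transit port.** Under the randomized Exponential Time Hypothesis (ETH), the CCT cannot be approximated within $N^{1/(\log\log N)^c}$ when $K$ is part of the input. If transit ports may buffer data, this holds even for $K=1$ (Theorem 1).
- **Longer paths.** Under the one-sided alignment hypothesis of Section III-D, unrestricted relaying admits no constant ratio for any fixed $K\ge2$. Thus no guarantee can depend on $K$ alone. For unbuffered paths of at most $h$ hops, with $h$ a sufficiently large constant, the best single-coflow ratio is $K^{\Theta(h)}$ (Theorem 3 and Proposition 2).
- **One configuration.** Under the same hypothesis, the best ratio for minimizing congestion with one configuration is $\Theta(\log N)$ for every fixed $K\ge2$. The lower bound persists if the algorithm receives any constant multiple of the cores (Theorem 3 and Proposition 1). For some constant $K$, the weaker two-sided hypothesis suffices when no extra cores are given (Theorem 2).
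- **Demand-aware network design.** Under the one-sided hypothesis, the average-distance problem of Avin, Mondal, and Schmid [7] has threshold $\Theta(\log N)$ for every fixed degree bound of at least 3 (Corollary 1).

Section II discusses earlier work, and Section III gives the model and the assumptions. Section IV contains the algorithms and the lower bounds. Section V concludes.

## II. Related Work

### A. Coflow Scheduling over Direct Circuits

Sunflow [3] has ratio 2 for one coflow on one not-all-stop core. For several OCS cores, Wang et al. [4] obtained a workload-dependent ratio, which [1] replaced by $O(K)$. Chen [5] obtained constant ratios in the non-splitting model. These results compare against schedules that do not relay.

### B. Relaying and Topology Design

Bojja Venkatakrishnan et al. [6] studied indirect routing over a given sequence of configurations. Avin et al. [7] introduced bounded-degree demand-aware network design and gave near-optimal designs for special demand classes. Figiel et al. [8] proved NP-hardness and obtained a constant ratio when extra nodes may be added. Bentert et al. [9] separated demand-aware from demand-oblivious throughput, and computing demand-aware throughput was recently shown to be NP-hard [10]. I know of no earlier superconstant inapproximability result for the problems defined below.

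### C. Origins of the Techniques

The two-hop result uses Manurangsi's theorem on dense subgraphs [11]. Chlamtáč et al. [12] earlier connected dense subgraphs with a different two-hop problem, the lowest-degree 2-spanner. Using zero knowledge to turn one large solution into a cover is an idea of Feige and Kilian [13]. The gadget in Lemma 2 combines Barrington's theorem [14] with the randomization of Kilian [15], in the manner of Dwork et al. [16].

Lemma 4 is a standard incompressibility argument. The upper bounds combine known tools and are included to show where the lower bounds are tight. The new steps are the edge-cover gap for two hops, the reduction from graph alignment to relaying, and the amplification of that reduction.

## III. System Model and Problem Formulation

### A. Network Architecture

There are $N$ ports and $K$ identical cores of rate $r$, and $R=Kr$. Each port has one ingress and one egress on every core. A circuit $i\to j$ occupies ingress $i$ and egress $j$ of one core. It needs time $\delta>0$ to be established and then carries data at rate at most $r$. Other circuits are unaffected, as in the not-all-stop model of [1]. No circuit exists at time zero.

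Unlike in [1], a circuit may carry data of any flows, and data may traverse up to $h$ circuits, where $h\le\infty$. In *unbuffered* relaying, all circuits of a path must be active simultaneously. In *buffered* relaying, intermediate ports may store data. Statements hold for both unless one is specified.

### B. Traffic Abstraction

Coflow $C_m$ has demand matrix $D_m=[d_m(i,j)]$, weight $w_m$, and release time $a_m$. Flows join distinct ports and may be split. For a single coflow the index is dropped and the release time is zero. Then $\rho$ denotes the largest row or column sum, and $\tau$ the largest number of nonzero entries in a row or column.

### C. Problem Definition

- *Scheduling:* minimize $\sum_m w_mT_m$, where $T_m$ is the CCT of $C_m$.
- *Single configuration:* choose a directed multigraph with in- and out-degrees at most $K$, and route one coflow fractionally, minimizing the largest arc load. This load is the *congestion*. It is proportional to the transmission time after the initial setup.
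- *Bounded-degree network design* [7]: choose an undirected graph of maximum degree $\Delta$ on the ports, minimizing the demand-weighted average distance.

An approximation algorithm runs in polynomial time and may be randomized. It returns a feasible solution and meets its ratio with probability at least $1/2$.

### D. Hardness Assumptions

The *randomized ETH* states that 3-SAT has no bounded-error algorithm with running time $2^{o(n)}$. With sparsification [17] and Dinur's PCP theorem [18], it gives constants $b,\epsilon>0$ such that the following *gap problem* cannot be solved in randomized time $2^{O(n/\log^b n)}$. The input is a 3-CNF formula on $n$ variables, each occurring a bounded number of times. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least an $\epsilon$ fraction of the clauses.

The other assumptions concern two distributions on pairs of $n$-vertex graphs.

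- Under $\mathcal Q_\lambda$, the graphs $G_1,G_2$ are independent samples of $G(n,\lambda/n)$.
- Under $\mathcal P_{\lambda,s}$, sample $G_1\sim G(n,\lambda/n)$. Keep each of its edges with probability $s$, relabel the vertices by a hidden uniform permutation $\pi$, and add an independent sample of $G(n,(1-s)\lambda/n)$. The result is $G_2$.

Up to vanishing total variation distance, $\mathcal P_{\lambda,s}$ is the usual correlated Erdős–Rényi model.

**Hypothesis A (two-sided).** There is a rational $s\in(0,1)$ such that, for every constant $\lambda>0$, no randomized polynomial-time test accepts with probability $1-o(1)$ under $\mathcal P_{\lambda,s}$ and $o(1)$ under $\mathcal Q_\lambda$.

**Hypothesis B (one-sided).** There is a rational $s\in(0,1)$ such that, for every constant $\lambda>0$, every randomized polynomial-time test that accepts with probability $o(1)$ under $\mathcal Q_\lambda$ also does so under $\mathcal P_{\lambda,s}$.

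Hypothesis B implies Hypothesis A. Both are average-case conjectures and are not known to follow from ETH. For sparse graphs of large average degree, the computational threshold is conjectured to be near $s=\sqrt\alpha\approx0.58$, where $\alpha$ is Otter's constant [19], [20]. Ding, Du, and Li [21] give low-degree evidence for hardness below it. The one-sided notion is Li's algorithmic contiguity [22], which he derives from a form of the low-degree conjecture. Here any positive constant $s$ suffices, however small.

## IV. Multi-Core Coflow Scheduling with Relaying

### A. Framework

All lower bounds pass through the graph formed by the circuits of a schedule. A digraph has *degree at most $\Delta$* if all its in- and out-degrees are at most $\Delta$.

**Lemma 1 (Circuit Graph Bounds).** Consider one coflow.

1. Suppose a digraph of degree at most $K$ routes the coflow on paths of at most $h$ arcs, with congestion $Z$. Then there is an unbuffered schedule of length $\delta+Z/r$.
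2. For any schedule of length $T$, the digraph $U$ of circuits that carry data has degree at most $KT/\delta$. Every flow has a path of at most $h$ arcs in $U$, and
$$\sum_{i,j}d(i,j)\operatorname{dist}_U(i,j)\le NKrT.$$

*Proof.* For part 1, König's edge-coloring theorem partitions the arcs into $K$ matchings, one per core. Establish them at once and send all flows at rates proportional to their sizes.

For part 2, each circuit occupies an ingress and an egress for at least $\delta$. Each unit of flow $(i,j)$ crosses at least $\operatorname{dist}_U(i,j)$ circuits, and the total transmission rate is at most $NKr$. ∎

### B. Approximation Algorithms

**Proposition 1.** Let $K\ge2$, $h=\infty$, and $\Lambda=\lceil\log_KN\rceil$. One demand-independent configuration gives ratio $4\Lambda$ for congestion, and ratio $16\Lambda+1$ for total weighted CCT with arbitrary release times.

*Proof.* Use the generalized de Bruijn digraph [23], with arcs $i\to Ki+a \pmod N$ for $0\le a<K$. It is $K$-regular. Every ordered pair is joined by at least $\lfloor K^\Lambda/N\rfloor\ge K^\Lambda/(2N)$ walks of length $\Lambda$.

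Following Valiant and Brebner [24], spread each flow equally over all $N$ intermediate ports, and spread each of its two legs equally over these walks. In either leg, a walk carries at most $2\rho/K^\Lambda$. An arc occurs at a given position of exactly $K^{\Lambda-1}$ walks. The congestion is therefore at most $4\Lambda\rho/K$, whereas every configuration has congestion at least $\rho/K$.

From time $\delta$ onward, this configuration emulates a packet switch of port rate $R/(4\Lambda)$. Solve the ordering LP of [1] without its reconfiguration constraints. It remains a relaxation, since data must still leave its source and enter its destination. Order the coflows by their LP values $\widetilde T_m$. By [1, Lemma 1], the first $m$ coflows place load at most $2R\widetilde T_m$ on any ingress or egress.

As in [25], preemptively serve a maximal matching of released flows, chosen greedily in this order. A flow of $C_m$ waits only while one of its endpoints serves the first $m$ coflows. Hence
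$$T_m\le\max\{\delta,a_m\}+16\Lambda\widetilde T_m.$$
The first term bounds the CCT of $C_m$ from below in every schedule. Taking the weighted sum proves the claim. ∎

**Proposition 2.** For one coflow, $K\ge2$, and unbuffered relaying with finite $h$, direct circuits give ratio $4K^h+2$.

*Proof.* Let $T^*$ be the optimum. Successive active periods at one ingress or egress are at least $\delta$ apart. Thus the circuits carrying data during $[j\delta,(j+1)\delta)$ form a digraph of degree at most $K$. In it, a port reaches, and is reached by, at most $2K^h$ ports within $h$ hops. No data moves when $j=0$, so $\tau\le2K^hT^*/\delta$.

Split each flow equally among the cores. Each port then has workload at most $\tau\delta+\rho/R\le(2K^h+1)T^*$ on each core. Greedy circuit scheduling takes at most twice this workload [1, Lemma 4]. ∎

### C. Hardness with One Transit Port

A transit port can serve all flows among its neighbors. The reduction therefore needs a demand graph that is either covered efficiently by cliques or has no small dense subgraph. One hidden clique would not suffice, because a coflow ends only when *every* flow has been delivered.

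#### 1) Hiding the Satisfying Assignment

**Lemma 2 (Locally Simulatable Formula).** From an instance $\varphi$ of the gap problem, one can construct in polynomial time a bounded-occurrence 3-CNF formula $\psi$ of size $\Theta(|\varphi|)$. Its variables are partitioned into blocks of bounded size, and the following hold.

1. If $\varphi$ is far, every assignment violates a constant fraction of the clauses of $\psi$.
2. For each variable set $S$ with at most 8 variables per block, there is a distribution $\sigma_S$ on $\{0,1\}^S$, computable from $\varphi$ in time $2^{O(|S|)}\operatorname{poly}(|\varphi|)$. Its nonzero probabilities are at least $2^{-O(|S|)}$.
3. If $\varphi$ is satisfiable, there is a random satisfying assignment $y$ of $\psi$ whose restriction to every such $S$ has distribution $\sigma_S$.

*Proof.* Suppose each variable occurs at most $b_0$ times. Represent it as the XOR of $32b_0+9$ shares, which form one block.

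For each clause, Barrington's theorem [14] gives a constant-length sequence $x_{0,1},\dots,x_{0,J}$ in the symmetric group $S_5$. Each entry is determined by one share, and the product is the identity exactly when the clause is satisfied. For $j=1,\dots,33$, introduce a further row
$$x_{j,i}=z_{j,i-1}^{-1}\,x_{j-1,i}\,z_{j,i},\qquad z_{j,0}=z_{j,J}=\mathrm{id}.$$
Call the elements $z_{j,i}$ *masks*. Also introduce the successive prefix products of row 33, and require the last to be the identity.

An *item* is a share, row entry, mask, or prefix product. Each defining relation involves at most four items. Encode the items in bits, and encode each relation by a constant-size 3-CNF formula whose auxiliary variables are functions of its items. The new variables of one clause form one block.

All rows have the same product. Hence every clause violated by the XORs of the shares forces a violated relation. This proves part 1.

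Given a satisfying assignment of $\varphi$, choose its shares and all free masks uniformly. This defines $y$. In the block of one clause, $S$ depends on at most 32 items, so there is a round $j$ none of whose masks is among them. Conditioned on all other random choices, row $j$ is uniform among the sequences with product $\mathrm{id}$. Later rows and the prefix products depend only on this row and on later masks. An entry in an earlier row depends only on one share and on earlier masks.

Thus $y|_S$ can be generated from fresh randomness and at most $32b_0+8$ shares of each variable. Those shares are independent uniform bits. This generation procedure does not use the satisfying assignment, and it makes $O(|S|)$ random choices from sets of bounded size. Let $\sigma_S$ be its output distribution. Parts 2 and 3 follow. ∎

#### 2) Covering Every Edge

Let $n$ now be the number of variables of $\psi$. The graph $G_{\psi,\ell}$ has a vertex for every assignment to $\ell$ variables. Two vertices are adjacent if they are consistent and their union falsifies no clause.

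**Fact (Manurangsi [11]).** Suppose $\psi$ has bounded occurrences and every assignment violates a constant fraction of its clauses. There is a constant $\kappa\in(0,1]$, depending only on these two bounds, such that for $n^{3/4}/\kappa\le\ell\le n/2$, every subgraph of $G_{\psi,\ell}$ on $\binom n\ell$ vertices has edge density at most $2^{-\kappa\ell^4/n^3}$.

**Lemma 3 (Clique Cover Gap).** Let $\omega=(\log n)^{-b-1}$, with $n$ large. In time $2^{O(\omega n\log(1/\omega))}$, one can either conclude that $\varphi$ is unsatisfiable, or construct a graph $H=(V,E)$, integers $L\le k\le B$, and a number $\gamma=2^{\Theta(\omega^4n)}$ satisfying
$$\max\{|V|,\gamma k\}\le B=2^{O(\omega n\log(1/\omega))},\qquad |E|\ge|V|\,kL\,\gamma^{-1/4}.\tag{1}$$
Moreover:

1. If $\varphi$ is satisfiable, there are vertex sets of size at most $k$ such that every edge lies inside one of them and every vertex belongs to at most $L$ of them.
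2. If $\varphi$ is far, any $z\le\gamma k$ vertices span at most $zk/\gamma$ edges.

*Proof.* Call a variable set *thin* if it has at most four variables per block. A set containing each variable independently with probability $\omega$ is thin with probability at least $2^{-O(\omega^5n)}$. Its size lies outside $[\omega n/2,2\omega n]$ with probability $2^{-\Omega(\omega n)}$. We can therefore find $\ell$ in this range for which the number $k'$ of thin $\ell$-sets satisfies $k'\ge2^{-O(\omega^5n)}\binom n\ell$. Set
$$k=\binom n\ell,\qquad B=2^\ell k,\qquad \gamma=2^{\kappa\ell^4/(2n^3)}.$$
Both $k/k'$ and $n$ are $\gamma^{o(1)}$.

For assignments $v,v'$ to thin $\ell$-sets, use Lemma 2 to compute the probability $p(v)$ of $v$ and the joint probability $p(v,v')$. For powers of two $p_V$ and $p_E$, let $V$ consist of the assignments with $p(v)\in[p_V,2p_V)$. Let $E$ consist of the edges of $G_{\psi,\ell}$ within $V$ with $p(v,v')\in[p_E,2p_E)$. Put $L=\lceil60np_V/p_E\rceil$.

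There are $O(n)$ relevant values of each parameter. If $E\ne\emptyset$, then $2^{-O(\ell)}\le p_E\le2p_V$. Hence $30n\le L\le k$, because $k\ge(2\omega)^{-\ell}$. Output any choice with $E\neq\emptyset$ that satisfies (1). If there is none, report that $\varphi$ is unsatisfiable.

Suppose $\varphi$ is satisfiable. The restrictions of $y$ to the thin $\ell$-sets form a random clique $Y$ of size $k'$. Its inclusion probabilities are exactly $p(v)$ and $p(v,v')$. Some $p_V$ gives $\mathbb E|Y\cap V|=\Omega(k'/n)$. By convexity, $Y\cap V$ contains $\Omega(k'^2/n^2)$ pairs in expectation. Some $p_E$ therefore gives
$$|E|\,p_E=\Omega(k'^2/n^3).$$
Since $|V|p_V\le k$, we obtain $|E|/|V|\ge kL\gamma^{-o(1)}$. Thus a choice satisfying (1) exists.

For whichever choice is output, sample $\lceil4n/p_E\rceil$ independent copies of $Y\cap V$. An edge is missed with probability at most $e^{-4n}$. The expected number of sets containing a given vertex is at most $L/6$, so by the Chernoff bound this number exceeds $L$ with probability at most $2^{-L}$. There are at most $3^n$ vertices and $9^n$ edges. A union bound proves part 1.

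Suppose $\varphi$ is far. By the Fact, a set of $z\le k$ vertices spans at most $\min\{z^2,k^2/\gamma^2\}\le zk/\gamma$ edges. For $k\le z\le\gamma k$, averaging over its $k$-subsets gives at most $z^2/\gamma^2\le zk/\gamma$ edges. ∎

#### 3) Derivation of the Lower Bound

**Theorem 1.** Assume the randomized ETH. There is a constant $c$ such that the CCT of one coflow with $h=2$, and with $K$ part of the input, cannot be approximated within $N^{1/(\log\log N)^c}$. For buffered relaying, this holds even when $K=1$.

*Proof.* Apply Lemma 3, and take $N=|V|B^{10}$ ports. Form $q=\lceil k/L\rceil$ independent layers. Each layer partitions the ports uniformly at random into labeled copies of $H$. For every pair joined in some layer, create a flow of size $N^{-2}$ in an arbitrary direction. Set $r=\delta=1$ and $K=5k$. By (1), the number of edges, counted with multiplicity, is
$$qN|E|/|V|\ge Nk^2\gamma^{-1/4}.\tag{2}$$

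*Satisfiable formulas.* Use the cover of Lemma 3 in every copy. Each port belongs to at most $qL\le2k$ sets, so their total size is at most $2kN$. Assign each set to a port, its *hub*, always choosing a least loaded one. Every hub receives total size at most $3k$.

Join each set's members to its hub in both directions. The resulting digraph has degree at most $5k$ and serves every flow within two hops. The total demand is at most 1, so Lemma 1 gives $T^*\le2$.

*Far formulas.* Fix a set of $z\le B$ ports, and reveal their copies one at a time in each layer. A *collision* occurs when a port enters a copy that already contains a port of the set. Each of the $qz$ steps has conditional collision probability at most $z|V|/(N-z)\le2B^{-9}$. Hence at least $2z$ collisions occur with probability at most
$$\binom{qz}{2z}(2B^{-9})^{2z}\le(3B^{-8})^{2z}.$$
There are at most $B^{11z}$ such sets. With probability $1-o(1)$, every set of $z\le B$ ports therefore has fewer than $2z$ collisions.

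In that event, the intersections of such a set with the copies it meets at least twice have total size at most $4z$. By Lemma 3, any $z\le\gamma k$ ports span at most $4zk/\gamma$ edges, counted with multiplicity.

Suppose a schedule has length at most $\sqrt\gamma$. Its circuit digraph has degree at most $5k\sqrt\gamma$. A port together with its in- and out-neighbors forms a set of size at most $11k\sqrt\gamma\le\gamma k$. Both endpoints of every flow lie in one of these $N$ sets. The number of edges is then at most $44Nk^2\gamma^{-1/2}$, contradicting (2).

*Buffered relaying with $K=1$.* For a satisfiable formula, run the $5k$ matchings of the hub digraph in sequence, once to deliver data to the hubs and once to forward it. This takes at most $20k$. For a far formula, the preceding argument excludes length $5k\sqrt\gamma$.

In both settings the gap is at least $\sqrt\gamma/4$. We have $\log N=o(n/\log^bn)$ and $\log\log N=\Theta(\log n)$. Since $\log\gamma=\Theta(\omega^4n)$, the gap exceeds $N^{1/(\log\log N)^c}$ for a suitable $c$. An algorithm with this ratio would solve the gap problem in randomized time $2^{o(n/\log^bn)}$. ∎

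### D. Hardness with Longer Paths

Independent random flows cannot share a much smaller set of circuits unless many of their paths are long. Correlated flows can, because one demand graph can borrow the circuits of another through the hidden alignment. An algorithm that finds this saving detects the correlation.

Throughout this subsection, $\lambda$ is a sufficiently large constant and $n\to\infty$. Hidden constants may depend on $\lambda$ and $s$. "With high probability" means with probability $1-o(1)$. We use the standard fact that, in sparse random graphs with independent edge marks, the number of vertices or edges having a property determined by a bounded-radius neighborhood is within $o(n)$ of its mean with high probability.

#### 1) Independent Demands

**Lemma 4 (Incompressibility Bound).** Let $X$ be a random graph on $N=\Theta(n)$ vertices that contains each pair independently with probability at most $\lambda/n$. For constants $0<u<w$ and $\Delta$, there is $c>0$ such that the following holds with high probability. For every graph $U$ on these vertices with at most $un$ edges and maximum degree at most $\Delta$, fewer than $wn$ edges of $X$ have endpoints within distance $c\log n$ in $U$.

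*Proof.* Choose $\theta>0$ with $(1-\theta)w>u$. Choose $c$ so that every such $U$ has at most $n^{1+\theta}$ pairs within distance $c\log n$. For fixed $U$, the probability that $X$ contains at least $wn$ of these pairs is at most
$$\left(\frac{e\lambda n^{\theta-1}}{w}\right)^{wn}=n^{-((1-\theta)w-o(1))n}.$$
There are at most $(eN^2/(un))^{un}=n^{(u+o(1))n}$ choices of $U$. A union bound completes the proof. ∎

We apply the lemma to digraphs by ignoring directions, which cannot increase distances.

#### 2) Two Correlated Demands

**Theorem 2.** Under Hypothesis A, there are constants $K$ and $c>0$ such that single-configuration congestion on $K$ cores cannot be approximated within $c\log N$.

*Proof.* Set $\eta=s/100$, $\mu=\lambda/2$, and $K=\lfloor(1-10\eta)\mu\rfloor$. Place $G_1$ and $G_2$ on disjoint sets of ports, and add $\lceil\eta n\rceil$ idle ports. Orient every edge independently at random. Call a vertex *heavy* if its in- or out-degree exceeds $(1+\eta)\mu$, and delete all arcs at heavy vertices. Each surviving arc becomes a unit flow.

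*Independent graphs.* For large $\lambda$, at least $(2-\eta)\mu n$ flows survive with high probability. A configuration has at most $KN\le(2-18\eta)\mu n$ arcs. Apply Lemma 4 with $u=(2-18\eta)\mu$ and $w=(2-2\eta)\mu$. In every configuration, at least $\eta\mu n$ flows need $\Omega(\log n)$ hops. Since there are $O(n)$ arcs, the congestion is $\Omega(\log n)$.

*Correlated graphs.* Call arcs $(v,v')$ of $G_1$ and $(\pi v,\pi v')$ of $G_2$ *twins*. Mark one arc of each twin pair by a fair coin. Install every surviving flow as a circuit, except marked flows whose twin survives.

The number of unmarked arcs leaving a vertex is binomial with mean
$$(1-s/4+o(1))\mu=(1-25\eta+o(1))\mu,$$
and the same holds for entering arcs. Call a vertex *overloaded* if at least $K$ installed arcs leave it or at least $K$ enter it. This requires a large deviation of one of these binomials, or an incident arc whose twin has a heavy endpoint. By Chernoff bounds, the probability tends to zero as $\lambda$ grows. For large $\lambda$, there are at most $\eta n/4$ overloaded vertices with high probability.

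Give each overloaded vertex four idle ports. Two receive one arc each from it and take over its outgoing arcs. The other two do the same for its incoming arcs. This is possible because $2K\ge(1+\eta)\mu$. Finally, join $v$ and $\pi v$ in both directions for every $v$. The degree is now at most $K$.

A flow that was not installed crosses to the other graph, follows its twin, and crosses back. All paths have at most five arcs and the degree is constant, so the congestion is $O(1)$.

Run a supposed $(c\log N)$-approximation algorithm $n$ times, and accept if some run beats the lower bound for independent graphs. For small enough $c$, both error probabilities are $o(1)$. This contradicts Hypothesis A. ∎

#### 3) Amplifying the Saving

Theorem 2 saves only a fixed fraction of the circuits, so one extra reconfiguration removes its gap. To obtain an arbitrarily large saving, we repeatedly replace the independent noise by another correlated graph, and we let many demand graphs share one parent.

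Let $\lambda$ be an integer, and put $t=\lceil(\ln\lambda)/s\rceil$ and $\lambda_j=(1-s)^j\lambda$. Thus $\lambda_t\le1$. Sample a parent graph $\Gamma\sim G(n,\lambda/n)$. A *level-$j$ graph* is a union
$$Y_0\cup\dots\cup Y_{j-1}\cup Z_j.$$
Here $Y_i$ keeps each edge of $\Gamma$ with probability $s(1-s)^i$ and is relabeled by its own uniform permutation. The noise is $Z_j\sim G(n,\lambda_j/n)$. All these choices are independent given $\Gamma$.

Take $\lambda$ such graphs, with the same parent, on disjoint sets of ports. Delete the edges at vertices of degree above $2\lambda$, and turn each remaining edge into a unit flow. Add idle ports until
$$N=12\lambda(t+2)n.$$
The parent is not part of the instance. Call the instance *null* if all its graphs have level 0, and *planted* if all have level $t$.

**Lemma 5 (Indistinguishability).** Under Hypothesis B, a polynomial-time test that accepts null instances with probability $o(1)$ also accepts planted instances with probability $o(1)$.

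*Proof.* Pass from null to planted in $\lambda t$ steps, each raising one graph from some level $j$ to level $j+1$. The number of steps is constant, so it suffices to treat one.

Take a challenge $(G_1,G_2)$ from $\mathcal Q_{\lambda_j}$ or $\mathcal P_{\lambda_j,s}$. Form $\Gamma$ from $G_1$ by adding each missing edge with probability $(\lambda-\lambda_j)/(n-\lambda_j)$. Then $\Gamma\sim G(n,\lambda/n)$. Given $\Gamma$, the graph $G_1$ contains each of its edges independently with probability $(1-s)^j$.

Generate the instance before the step from $\Gamma$, but use $G_2$ in place of $Z_j$ in the chosen graph. Under $\mathcal Q_{\lambda_j}$, this gives exactly the distribution before the step. Under $\mathcal P_{\lambda_j,s}$, the graph $G_2$ is distributed as $Y_j\cup Z_{j+1}$ given $\Gamma$ and all other pieces. This gives exactly the distribution after the step. Hypothesis B now applies. ∎

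**Lemma 6 (Circuit Gap).** For every sufficiently large $\lambda$, the following hold.

1. With high probability, a null instance has, in every digraph of degree at most $\sqrt\lambda$, at least $n$ flows whose endpoints are at undirected distance $\Omega(\log n)$.
2. Let $K\ge2$. With probability at least $1/2$, a planted instance can be routed in a digraph of degree at most $K$, with congestion at most $\lambda^3$ and at most $12\log_K\lambda+9$ hops per flow. For $K=2$, the underlying undirected graph has maximum degree at most 3.

*Proof.* A null instance has at least $\lambda^2n/3$ flows with high probability. Since $t=O(\log\lambda)$, a digraph of degree at most $\sqrt\lambda$ has at most $\sqrt\lambda N\le\lambda^2n/10$ arcs. Lemma 4 with $u=\lambda^2/10$ and $w=\lambda^2/5$ proves part 1.

For part 2, place the vertices of $\Gamma$ on idle ports. Call an edge of $\Gamma$ *light* if both endpoints have degree at most $2\lambda$. Build an undirected graph $W$ from:

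- the light edges of $\Gamma$;
- for each of the $\lambda t$ pieces $Y_i$, the perfect matching that joins each vertex of $\Gamma$ to its image;
- a direct edge for every flow that is not the image of a light edge.

Each flow has a path of at most three edges in $W$. It either uses its direct edge, or enters $\Gamma$, crosses one edge, and returns.

For large $\lambda$, a Chernoff bound shows that $\Gamma$ has at most $n$ non-light edges in expectation. In one demand graph, an edge of $\Gamma$ has at most $\sum_i s(1-s)^i\le1$ images in expectation, and the noise has at most $n/2$ edges in expectation. Therefore
$$\mathbb E|E(W)|\le\frac{\lambda n}{2}+\lambda tn+\frac{3\lambda n}{2}=\frac N{12}.$$
With probability at least $1/2$, we have $|E(W)|\le N/6$.

The maximum degree of $W$ is at most $2\lambda+\lambda t\le\lambda^2$. A demand vertex lies on at most $2\lambda$ of the paths. A vertex of $\Gamma$ lies on at most $2\lambda\cdot\lambda t\le\lambda^3$, because each such path ends at one of its matching neighbors.

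It remains to reduce the degree. Replace every edge by two opposite arcs. For a vertex $v$ of degree $d\ge1$, build an out-tree on at most $d$ idle ports, with fan-out at most $K$ and at most $\lceil2\log_K\lambda\rceil$ levels. Join $v$ to its root, and let the tree take over the outgoing arcs of $v$. Build an in-tree symmetrically.

The trees use at most $4|E(W)|\le2N/3$ ports, and $W$ uses $(\lambda+1)n\le N/3$. Each edge of $W$ becomes a path of at most $2\lceil2\log_K\lambda\rceil+1$ arcs, which gives the hop bound. An arc at a tree of $v$ carries only flows whose path in $W$ contains $v$, which gives the congestion bound. For $K=2$, every port has at most three incident arcs. ∎

#### 4) Derivation of the Lower Bounds

**Theorem 3.** Assume Hypothesis B, and fix any $K\ge2$.

1. For $h=\infty$, the CCT of one coflow cannot be approximated within any constant.
2. There is a constant $h_0$, independent of $K$, such that for every fixed finite $h\ge h_0$, the CCT of one coflow cannot be approximated within $K^{h/30}$.
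3. For every integer $g\ge1$, there is $c>0$ such that no approximation algorithm using a single configuration of $gK$ cores achieves congestion within $c\log N$ of the optimum for $K$ cores.

*Proof.* Suppose the CCT can be approximated within a constant $g$. Choose $\lambda$ large, with $\sqrt\lambda\ge2gK$, and set $r=1$ and $\delta=\lambda^3$. Consider the test that runs the algorithm and accepts if its schedule has length at most $2g\delta$.

By Lemmas 1 and 6, a planted instance has optimum at most $2\delta$ with probability at least $1/2$. The test accepts it with probability at least $1/4$.

An accepted schedule has a circuit digraph of degree at most $2gK\le\sqrt\lambda$, in which the distances of all flows sum to at most $2gNK\delta=O(n)$. For a null instance, Lemma 6 makes this sum $\Omega(n\log n)$ with high probability. The test therefore accepts null instances with probability $o(1)$. This contradicts Lemma 5 and proves part 1.

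For part 2, take $g=K^{h/30}$ and $\lambda=\lfloor K^{(h-9)/12}\rfloor$. For all sufficiently large $h$, uniformly in $K\ge2$, this $\lambda$ is large enough for Lemma 6 and satisfies $\sqrt\lambda\ge2gK$. The planted routing uses at most $h$ hops, so the same argument applies.

For part 3, choose $\lambda$ large, with $\sqrt\lambda\ge gK$. With probability at least $1/2$, a planted instance has congestion at most $\lambda^3$ on $K$ cores. With high probability, a null instance has total arc load $\Omega(n\log n)$ in every configuration of $gK$ cores, and hence congestion $\Omega(\log n)$. For small enough $c$, testing whether the returned congestion is at most $c\lambda^3\log N$ contradicts Lemma 5. ∎

**Corollary 1.** Under Hypothesis B, for every fixed $\Delta\ge3$, the best approximation ratio for bounded-degree network design is $\Theta(\log N)$.

*Proof.* A balanced binary tree has diameter $O(\log N)$, and every design has average distance at least 1. This gives the upper bound.

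For the lower bound, apply Lemma 6 with $K=2$ and $\sqrt\lambda\ge\Delta$. With probability at least $1/2$, a planted instance has a design of degree at most 3 and average distance $O(1)$. With high probability, every design of degree at most $\Delta$ for a null instance has average distance $\Omega(\log N)$, since there are only $O(n)$ flows. A $(c\log N)$-approximation with small $c$ would contradict Lemma 5. ∎

Table I collects the bounds.

**Table I. Approximation ratios for one coflow on identical cores**

| Problem | Achievable | Not achievable | Assumption |
|---|---|---|---|
| CCT, $h=2$, $K\ge2$ in the input | $O(K^2)$ if unbuffered | $N^{1/(\log\log N)^c}$ | Randomized ETH |
| CCT, fixed $h\ge h_0$, fixed $K\ge2$ | $O(K^h)$ if unbuffered | $K^{h/30}$ | B |
| CCT, $h=\infty$, fixed $K\ge2$ | $O(\log N)$ | Any constant | B |
| Single configuration, some fixed $K$ | $O(\log N)$ | $c\log N$ | A |
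| Single configuration, every fixed $K\ge2$ | $O(\log N)$ | $c\log N$ | B |
| Network design, every fixed $\Delta\ge3$ | $O(\log N)$ | $c\log N$ | B |

## V. Conclusions

The restriction to direct circuits is essential to the known guarantees for multi-core OCS scheduling, under the assumptions stated here. One transit port makes the problem almost polynomially hard under the randomized ETH when $K$ may grow. Under the one-sided alignment hypothesis, unrestricted relaying rules out every guarantee that depends only on $K$. Under that hypothesis, a demand-oblivious topology also has the best possible order of approximation for a single configuration on any fixed number $K\ge2$ of cores.

These results are asymptotic and do not predict performance on measured traces. Three questions remain open. For unrestricted relaying with reconfiguration, the lower bound is only superconstant, while the upper bound is $O(\log N)$. For two unbuffered hops, the best dependence on a fixed $K$ is unknown. Finally, it is not known whether the logarithmic lower bounds follow from a worst-case assumption.
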